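# Leave-One-Out Cross-Validation Without Stability: Forward Selection in High Dimensions

Claude

*Autonomous unpublished manuscript*

Leave-one-out cross-validation is studied for forward selection, with the search repeated after every deletion. The model has independent standard normal predictors, normal errors, coefficients of bounded $\ell_1$ norm, $p/n\to\infty$, and $\log p=o(n)$. The deleted residuals consistently estimate both the conditional mean squared error and the distribution of the prediction error, uniformly over the first $n/4$ steps. Stability cannot explain this. When the coefficients are zero and $p$ is a fixed power of $n$ above the first, deleting one observation replaces all but a vanishing fraction of the variables in a selected model of size proportional to $n/\log(p/n)$.

KEY WORDS: Algorithmic stability; Optimism principle; Prediction intervals; PRESS; Stepwise regression.

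## 1. INTRODUCTION

There are two ways to compute the prediction sum of squares (PRESS) for a selected regression model. One holds the selected variables fixed as observations are deleted. The other, which Picard and Cook (1984, Sec. 5.2) called the true PRESS, repeats the selection each time. The first inherits the optimism of the search. The second is unbiased for the average error of the procedure at sample size $n-1$, but that does not make it accurate for the equation actually fitted.

Accuracy is normally proved by showing that one deletion barely changes the fit. Subset selection is the standard example of a procedure for which this is doubted.

This article treats forward selection among many independent normal predictors. Forward selection is shown to be completely unstable in the null case, and the true PRESS is shown to be accurate nevertheless. Section 2 gives the setting and earlier work, and Section 3 states the results. Section 4 explains the mechanism, Section 5 gives an example, and Section 6 discusses limitations. Proofs are in the Appendix.

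## 2. SETTING AND BACKGROUND

### 2.1 The Quantities to Be Assessed

Let $Y=X\beta+\epsilon$, where the $n\times p$ matrix $X$ has independent $N(0,1)$ entries and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. Write $x_i^T$ for a row of $X$ and $X_j$ for a column. The value $\sigma>0$ is fixed, and as $n\to\infty$,

$$p/n\to\infty,\qquad \log p=o(n),\qquad \|\beta\|_1=O(1).\tag{2.1}$$

Put

$$L=\log(p/n),\qquad m=n/(2L).$$

Optimism becomes comparable to $\sigma^2$ when the number of selected variables is comparable to $m$.

Forward selection starts from the empty set and at each step adds the variable that most reduces the residual sum of squares. After $t$ steps it has a subset $S_t$, a least squares coefficient vector $b_t$, and a residual vector $r_t$, with $\mathrm{RSS}_t=\|r_t\|^2$. Given the data, its error in predicting a new observation from the same model is normal, with mean zero and variance

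$$\mathrm{MSE}_t=\sigma^2+\|b_t-\beta\|^2.$$

Let $F_t$ be the distribution function of this error.

Let $S_t^{(i)}$ and $b_t^{(i)}$ result from running the whole procedure without row $i$. Define

$$e_{i,t}=y_i-x_i^Tb_t^{(i)},\qquad \mathrm{PRESS}_t=n^{-1}\sum_i e_{i,t}^2,$$

and let $\hat F_t$ be the empirical distribution function of the $e_{i,t}$.

### 2.2 Stability

A procedure is *stable* if deleting one observation has a vanishing effect on its prediction at a new point. Here that means $\|b_t-b_t^{(i)}\|\to0$. Conditions of this kind underlie the bounds of Devroye and Wagner (1979) and Bousquet and Elisseeff (2002), and the conditional prediction intervals of Steinberger and Leeb (2023).

In high dimensions, leave-one-out assessment has been proved consistent for smooth convex penalties (Rahnama Rad and Maleki 2020), nonsmooth strongly convex penalties (Zou et al. 2024), and gradient descent on least squares (Patil, Wu, and Tibshirani 2024). These fits are stable. Kearns and Ron (1999) require only that the *error* of the fit be stable. Their bounds, however, are no better than those for the apparent error, whose bias does not vanish here.

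Evidence on unstable procedures has been discouraging. Breiman and Spector (1992) found in simulations that leave-one-out validation chose subsets less well than five-fold validation, and Breiman (1996) attributed such behavior to instability. Barber et al. (2021) showed that intervals based on deleted residuals can fail entirely without stability. Nachum, Urbanke, and Weinberger (2026) study the limits of cross-validation through the majority rule.

Greedy regression can instead be stopped by a complexity penalty (Barron et al. 2008; Ing and Lai 2011). Those results bound the error of a suitably stopped fit. They do not assess fits whose optimism is of order $\sigma^2$.

## 3. MAIN RESULTS

**Theorem 1.** *Under the model of Section 2.1 and (2.1),*

$$\max_{t\le n/4}|\mathrm{PRESS}_t-\mathrm{MSE}_t|\to0,\qquad \max_{t\le n/4}\sup_z|\hat F_t(z)-F_t(z)|\to0$$

*in probability. If $t=\lfloor\kappa m\rfloor$ with $\kappa>0$ fixed, then $\mathrm{MSE}_t\to\sigma^2(2-e^{-\kappa})$ in probability, whereas PRESS computed with $S_t$ held fixed tends to $\sigma^2e^{-\kappa}$.*

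**Theorem 2.** *Suppose also that $\beta=0$ and $n^{1+\eta}\le p\le n^{1/\eta}$ for some fixed $\eta>0$. If $t=\lfloor\kappa m\rfloor$ with $\kappa>0$ fixed, then in probability*

$$\frac{|S_t^{(1)}\cap S_t^{(2)}|}{t}\to0,\qquad \frac{|S_t\cap S_t^{(1)}|}{t}\to0,\qquad \|b_t-b_t^{(1)}\|^2\to2\sigma^2(1-e^{-\kappa}).$$

Because Theorem 1 is uniform in $t$, it covers any data-dependent choice of $t\le n/4$, including an informal one. In particular, the quantiles of $\hat F_t$ give prediction intervals whose coverage, conditional on the data, tends to the nominal level.

Also, $\min_t\mathrm{MSE}_t\to\sigma^2$ by Lemma 1 below. Stopping at the minimum of the true PRESS therefore gives a mean squared error tending to $\sigma^2$, the smallest possible value.

To my knowledge, no earlier result proves leave-one-out assessment consistent for a standard regression procedure in a regime where it is both substantially optimistic and provably unstable.

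## 4. THE MECHANISM

Consistency follows if two deleted residuals are asymptotically independent. The obstacle is circular dependence: row 1 helps choose the model that predicts row 2, and row 2 helps choose the model that predicts row 1.

Forward selection does not need all of a row at once. It needs the entry in column $j$ only when that column is in contention. Very few columns are in contention at two substantially different fits. The two searches therefore meet nearly fresh entries at each stage, and once they have separated they do not rejoin.

While the searches remain together, their next moves are almost predictable, and the two rows contribute uncorrelated increments. After separation, each search uses columns that the other never examines. Dependence can arise only at the moment of separation, and that moment carries a vanishing share of the variance. The idea of obtaining decorrelation from an algorithm that reads few inputs comes from the theory of noise sensitivity (Schramm and Steif 2010).

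Theorem 2 shows that, in its setting, separation occurs almost immediately on the scale $m$. A small difference between the residual vectors causes some variables to enter one search and not the other. Each such variable enlarges the difference.

## 5. AN EXAMPLE

Take $\beta=0$ and $\sigma=1$, as in the first simulation of Picard and Cook, but let $p=n^2$. Table 1 gives the limits from Theorems 1 and 2. The entries are not simulation results.

*Table 1. Limits After $\lfloor\kappa m\rfloor$ Steps*

| $\kappa$ | Fixed-subset PRESS | True PRESS | Conditional MSE | $\Vert b_t-b_t^{(1)}\Vert^2$ |
|---|---|---|---|---|
| .25 | .78 | 1.22 | 1.22 | .44 |
| .5 | .61 | 1.39 | 1.39 | .79 |
| 1 | .37 | 1.63 | 1.63 | 1.26 |
| 2 | .14 | 1.86 | 1.86 | 1.73 |

The last column is the squared distance that would separate fits from two independent data sets. Thus the true PRESS correctly assesses the fitted equation by testing other equations that share almost none of its variables.

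## 6. CONCLUDING REMARKS

Picard and Cook regarded the full distribution of the prediction error as out of reach after model selection. For forward selection in the present model, the deleted residuals recover it. Instability alone is therefore not a reason to reject leave-one-out assessment.

The results have limits. The proofs use independent normal predictors and $p/n\to\infty$. Theorem 2 is proved only for $\beta=0$ and polynomially growing $p$. The consistency is additive, so it does not rank models whose errors differ by $o(1)$. No rates are given, and convergence to the limits in Table 1 may be slow.

## APPENDIX

### A.1 Conventions and Tools

Take $\sigma=1$. Positive constants $c,C$ may change from line to line and do not depend on $n$. For a vector $v$, $v_J$ is $v$ with its entries outside $J$ set to zero.

A *run* is forward selection on $N=n$ or $n-1$ rows, and a *state* is one of its triples $(S_t,b_t,r_t)$. The increments $r_{t-1}-r_t$ are mutually orthogonal and orthogonal to all later residuals. Given the Gram matrix of its data, the residuals of a run are a uniformly rotated copy of a fixed configuration. This is called rotation invariance below.

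Gaussian concentration and the Sudakov–Fernique inequality are used freely (Vershynin 2018), along with the following results.

**(T1)** The singular values of an $N\times u$ standard normal matrix, $u\le N$, lie within $\sqrt u+z$ of $\sqrt N$ with probability at least $1-2e^{-z^2/2}$.

**(T2)** For $u\le n/4$ and $n-2\le N\le n$, its least singular value satisfies $\Pr(s_{\min}^2\le nw)\le(Cw)^{(N-u)/2}$ (Halko, Martinsson, and Tropp 2011, Prop. 10.4). The same bound holds for $\Pr(\chi^2_{N-u}\le nw)$, central or not.

**(T3)** Take a class of sets of Vapnik–Chervonenkis dimension at most $d\le p$, each of probability at least $\pi\ge8/p$. The chance that $p$ independent points miss one of them is at most $2(2ep/d)^d2^{-\pi p/2}$ (Blumer et al. 1989).

**(T4)** If $W_1,\dots,W_d$ are jointly normal, with arbitrary means and variances at least $b^2$, then $\min_kW_k$ falls in a given interval of length $h$ with probability at most $(h/b)(\sqrt{2\log d}+2)$. This is Nazarov's inequality (Chernozhukov, Chetverikov, and Kato 2017).

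The number of subsets of size $u\le n$ satisfies

$$\log\binom pu\le\frac{nu}{2m}+u\log\frac{en}u.\tag{A.1}$$

The last term is at most $n$, and it is $o(n)$ when $u=O(m)$.

Put $B=\{j:|\beta_j|>m^{-3/4}\}$. Then $|B|=o(m)$ and $\|\beta-\beta_B\|\to0$. Finally, let $a=X^T\epsilon/n$ and $\mu(J)=\|a_J\|^2$.

### A.2 One Run

**Lemma 1.** *Fix $K>0$ and let $T=\lfloor Km\rfloor$. For any given run, the following hold with probability $1-o(1/n)$.*

*(a) Each step multiplies RSS by at most $\exp\{-(2L-4\log L)/n\}$.*

*(b) For $t\le n/4$, $\mathrm{RSS}_t\le Cne^{-.9t/m}$ and $s_{\min}^2(X_{S_t})\ge cne^{-.6t/m}$, with constants free of $K$.*

*(c) For all $|J|\le3T$, the singular values of $(\epsilon,X_J)$ lie in $[c\sqrt n,C\sqrt n]$, and $\mu(J)\le|J|/m+o(1)$. This also holds with $n-2$ rows.*

*(d) For $U=S_T\cup B$, $X_U^TX_U/n=I+o(1)$ in operator norm.*

*(e) Uniformly in $t\le T$,*
$$\|b_t-(\beta+a)_{S_t}\|=o(1),\qquad \mu(S_t)=1-e^{-t/m}+o(1),$$
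$$\mathrm{RSS}_t/n=e^{-t/m}+\|\beta-\beta_{S_t}\|^2+o(1).$$
*Moreover, $\|\beta-\beta_{S_t}\|=o(1)$ for $t\ge\sqrt m$.*

The exponential law in (e) is familiar from greedy lossy compression (Venkataramanan, Sarkar, and Tatikonda 2014).

*Proof.* (a) The squared sine of the angle between a column and a fixed vector is $\mathrm{Beta}((N-1)/2,1/2)$. Integrate its density over $[w(1-1/n),w]$. This shows that a spherical cap with squared sine at most $w$ has probability at least $cw^{n/2}\{1+n(1-w)\}^{-1/2}$.

For $w=\exp\{-(2L-4\log L)/n\}$ this is at least $cL^{3/2}n/p$. By (T3), with probability at least $1-e^{-n}$ every such cap contains the direction of a column. Apply this to the cap centered at the current residual.

(b) The first bound follows from (a). Apply (T2) to the residual sum of squares given $X$, and then to $X_J$. The probability that some $t$-subset satisfies the first bound and violates the second is at most

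$$e^{nt/(2m)+n}\,(C'c\,e^{-1.5t/m})^{.37n}.$$

This is at most $e^{-n}$ when $c$ is small.

(c) Use (A.1) with (T1) and (T2). The bounds on singular values fail with exponentially small probability. For the bound on $\mu$, note that given $\epsilon$ the $a_j$ are independent $N(0,\|\epsilon\|^2/n^2)$, and use Gaussian concentration with (A.1).

(d) The first step follows Barron et al. (2008). If $\mathrm{RSS}_t\ge\|\epsilon\|^2+\delta n$, then

$$r_t^TX\beta=\|r_t\|^2-r_t^T\epsilon\ge\delta n/2.$$

Since $\|\beta\|_1$ is bounded and $\max_j\|X_j\|^2\le2n$, the next step removes at least $c\delta^2n$. Hence $\mathrm{RSS}_t/n\le1+o(1)$ at $t=\lceil\sqrt m\rceil$. By (a),

$$\mathrm{RSS}_t/n\le e^{-t/m}+o(1)\qquad(\sqrt m\le t\le T).\tag{A.2}$$

Let $\rho(J)$ be the fraction of $\|\epsilon\|^2$ left after regressing $\epsilon$ on $X_J$. For a fixed $J$ of size $u=O(m)$, it is $\mathrm{Beta}((N-u)/2,u/2)$ and independent of $X$. Markov's inequality for $\rho^{-(N-u-1)/2}$ gives

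$$\Pr\{\rho(J)\le w\}\le w^{n/2}e^{o(n)}\tag{A.3}$$

for $w\le1$ bounded away from zero.

By (A.2), $\rho(U)\le e^{-K}+o(1)$, and $|U|=(K+o(1))m$. By (A.1) and (A.3), the expected number of sets with these two properties is at most $e^{o(n)}$. For each of them, independence and (T1) show that its normalized Gram matrix differs from $I$ by more than a fixed $\delta$ with conditional probability at most $e^{-c\delta^2n}$. Let $\delta\to0$ slowly.

(e) By (c) and (d), the least squares fit on any $S\subset U$ has coefficients $(\beta+a)_S+o(1)$, and

$$\mathrm{RSS}(S)/n=1+\|\beta-\beta_S\|^2-\mu(S)+o(1).\tag{A.4}$$

Also $1-\mu(S)=\rho(S)+o(1)\ge e^{-|S|/m}-o(1)$, by (A.1) and (A.3). Comparison with (A.2) proves (e) for $t\ge\sqrt m$. For smaller $t$, use (A.4) and $\mu(S_t)=o(1)$. ∎

### A.3 Two Runs

In this subsection and the next, run 1 omits row 1 and has subsets $S_t$. Run 2 omits row 2 and has subsets $S_t'$. Both stop at $T=\lfloor Km\rfloor$. Residuals are placed in $\mathbb R^n$ with a zero in the omitted row, and $\Pi$ is the projection onto the common rows $3,\dots,n$.

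Compute $a$ and $\mu$ from the common rows. This changes $a_J$ by $o_P(1)$, uniformly over $|J|\le3T$.

Call an unselected column a *contender* at a state with residual $r$ if

$$|X_j^T\Pi r|\ge(1-\eta_n)\sqrt{2L}\,\|r\|.$$

If $\eta_n\to0$ slowly enough, then with probability tending to one every winning column is a contender. Indeed, Lemma 1(a,d) gives $|X_j^Tr|\ge(1-o(1))\sqrt{2L}\|r\|$ for the winner. By rotation invariance, the one row outside the common rows contributes at most $O_P\{(\log p\log n/n)^{1/2}\}\|r\|=o_P(\sqrt L)\|r\|$.

Let $Q_t$ and $Q_t'$ contain the contenders in the first $t$ steps of the two runs, and put $R_t=Q_t\cup Q_t'\cup B$.

**Lemma 2.** *Fix $\gamma>0$, and let $\tau$ be the first $t\le T$ with $\mu(S_t\triangle S_t')\ge\gamma$, or $\infty$ if there is none. Then*

$$\max_{t\le T}|(S_T\setminus S_t)\cap R_t|=o_P(m),\tag{A.5}$$

$$|(S_T\setminus S_{\tau\wedge T})\cap Q_T'|=o_P(m).\tag{A.6}$$

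*The same holds with the runs interchanged.*

*Proof.* Fix $\gamma'>0$. Call two states, of the same run or of different runs, *distant* if their subsets satisfy $\mu(S\triangle S')\ge\gamma'$. We first show that only $o_P(m)$ columns are contenders at two distant states.

Put $u=\Pi r/\|r\|$. On the events of Lemma 1,

$$\Pi r=\Pi\{\epsilon-X(b-\beta_B)\}+o(\sqrt n),$$

$\|b\|$ is bounded, and $\|r\|/\sqrt n$ is bounded above and below. Distant states have $\|b-b'\|^2\ge\gamma'-o(1)$. By Lemma 1(c) they therefore satisfy $\|u\pm u'\|\ge c$, and hence $\|u\pm u'\|^2\le4-c^2$.

Fix $j\notin B$ and repeat both runs with column $j$ removed from the candidates, a device used by El Karoui et al. (2013). Each reduced run agrees with the original until the original selects $j$. Let $V$ consist of the vectors $\pm u\pm u'$ of squared norm at most $4-c^2$, formed from reduced states with $\|r\|\ge c\|Y\|$. If $j$ is a contender at two distant states, then

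$$\max_{w\in V}X_j^Tw\ge2(1-\eta_n)\sqrt{2L}.$$

Condition on $Y$ and the other columns. This fixes $V$ and $z=\epsilon+\beta_jX_j$. The column $X_j$ is then normal, with mean $\beta_jz/(1+\beta_j^2)$ and covariance $I/(1+\beta_j^2)$. We may restrict to $\|z\|\le2\sqrt n$, where the mean has norm $o(\sqrt L)$.

For standard normal $g$, orthogonality of the increments and Doob's inequality give $E\max_Vg^Tw=O(1)$. Gaussian concentration now bounds the probability of the displayed event by $e^{-(1+c')L}$. Since $pe^{-(1+c')L}=o(m)$ and $|B|=o(m)$, the claim follows.

By Lemma 1(e), states whose step numbers differ by at least $\delta m$ are distant, for some $\gamma'$ depending on $\delta$. The left side of (A.5) is thus at most $\delta m+o_P(m)$ for every $\delta>0$. This proves (A.5).

By (A.5), only $o_P(m)$ members of $S_\tau\triangle S_\tau'$ are later selected by the other run. So $\mu(S_t\triangle S_{t'}')\ge\gamma-o_P(1)$ for all $t,t'\ge\tau$. A column counted in (A.6) therefore either lies in $R_\tau$ or is a contender at two distant states. Both kinds number $o_P(m)$. ∎

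### A.4 Independence of Deleted Residuals

**Lemma 3.** *The pair $(e_{1,T},e_{2,T})$ converges in law to two independent $N(0,2-e^{-K})$ variables.*

*Proof.* Put $\tilde\epsilon_i=y_i-x_i^T\beta_B$. Row 1 is independent of run 1 and of $a$, so Lemma 1 gives

$$e_{1,T}=\tilde\epsilon_1-W+o_P(1),\qquad W=\sum_{j\in S_T\setminus B}a_jx_{1j}.$$

There is a corresponding expression for $e_{2,T}$.

Make two modifications, each of which changes probabilities by $o(1)$.

* Take $(x_i,\tilde\epsilon_i)$, $i=1,2$, to be standard normal. The total variation distance tends to zero because $\|\beta-\beta_B\|\to0$.
* Let each run choose only among its contenders. If there are none, declare the first unselected column a contender.

Run 1 now reads $x_{2j}$ only when $j$ becomes a contender, and run 2 treats $x_{1j}$ likewise.

Fix an integer $H$, put $\gamma=H^{-2}$, and set $t_k=\lfloor kT/H\rfloor$. Let $\mathcal F_k$ be generated by the common rows, by $\tilde\epsilon_1$ and $\tilde\epsilon_2$, and by the entries of rows 1 and 2 in the columns $R_{t_k}$. Given $\mathcal F_k$, the remaining entries are independent standard normal. Restrict throughout to the $\mathcal F_0$-event that $\mu(J)\le K+1$ for all $|J|\le T$.

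Define

$$\Delta_k=S_{t_k}\setminus R_{t_{k-1}},\qquad f_k=a_{\Delta_k},\qquad A_k=f_k^Tx_1,$$

and define $f_k'$ and $A_k'=f_k'^Tx_2$ from run 2. Given $\mathcal F_{k-1}$, $f_k$ depends only on $x_2$, and $f_k'$ only on $x_1$. Thus $(A_k,A_k')$ is a martingale difference sequence. Given $\mathcal F_{k-1}$ and $x_2$, $A_k$ is $N(0,\|f_k\|^2)$. By (A.5), in probability

$$\|f_k\|^2\to v_k=e^{-(k-1)K/H}-e^{-kK/H}\le K/H.$$

Whether an entry has been read by a given time does not depend on its own value. Conditioning on $\mathcal F_0$ and $x_2$ therefore gives $E(W\sum A_k)=E\sum\|f_k\|^2$. It follows that

$$E\Big(W-\sum_kA_k\Big)^2=E\Big\{\mu(S_T\setminus B)-\sum_k\|f_k\|^2\Big\}\to0.\tag{A.7}$$

Write $E_k$ for expectation given $\mathcal F_{k-1}$, and let $c_k=E_k(A_kA_k')$. There are two bounds on $c_k$.

First, summing over $j,l\notin R_{t_{k-1}}$,

$$c_k=\sum_{j,l}E_k(f_{kj}x_{2l})\,E_k(f_{kl}'x_{1j}).$$

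Bessel's inequality and conditional independence give

$$2|c_k|\le E_k\|f_k-E_kf_k\|^2+E_k\|f_k'-E_kf_k'\|^2\le E_k\|f_k-f_k'\|^2.\tag{A.8}$$

Second, split $A_k$ according to whether $j\in Q_{t_k}'$. Given $\mathcal F_{k-1}$, $x_2$, and all entries read by run 2 through step $t_k$, the unread part is centered, and both the read part and $A_k'$ are fixed. The read part consequently has second moment $E_k\mu(\Delta_k\cap Q_{t_k}')$, and

$$|c_k|\le\{(K+1)E_k\mu(\Delta_k\cap Q_{t_k}')\}^{1/2}.\tag{A.9}$$

On the $\mathcal F_{k-1}$-event $\{\tau\le t_{k-1}\}$, use (A.9). Its expectation there tends to zero by (A.6).

On the complementary event, use (A.8). If $\tau>t_k$, then $\|f_k-f_k'\|^2\le2\gamma+o_P(1)$. At most one block has $t_{k-1}<\tau\le t_k$, and there $\|f_k-f_k'\|^2\le2K/H+o_P(1)$. Hence

$$\sum_kE|c_k|\le(K+1)/H+o(1).$$

For fixed real $\lambda,\lambda'$, Taylor expansion gives

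$$E_ke^{i(\lambda A_k+\lambda'A_k')}=e^{-(\lambda^2+\lambda'^2)v_k/2}+O(|c_k|+H^{-3/2})+o_P(1),$$

with a constant free of $H$. Apply this successively for $k=H,\dots,1$, and use (A.7). The characteristic function of $(e_{1,T},e_{2,T})$ is within $O(H^{-1/2})+o(1)$ of the asserted limit. Let $H\to\infty$. ∎

### A.5 Proof of Theorem 1

Return to the notation of Section 2. With probability tending to one, Lemma 1 holds for the full run and all $n$ deleted runs.

Part (e) gives the limits of $\mathrm{MSE}_t$ and $\mathrm{RSS}_t/n$ at $t=\lfloor\kappa m\rfloor$. By rotation invariance, each leverage of $X_{S_t}$ is $\mathrm{Beta}(t/2,(n-t)/2)$, so their maximum tends to zero. The fixed-subset PRESS therefore has the same limit as $\mathrm{RSS}_t/n$.

Let $w_t$ be the quadratic Wasserstein distance between $\hat F_t$ and $F_t$. It suffices to prove $\max_{t\le n/4}w_t\to0$ in probability, with $\mathrm{MSE}_t$ uniformly bounded.

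*Steps proportional to $m$.* For $t=\lfloor\kappa m\rfloor$, Lemma 3 and exchangeability imply that $\hat F_t$ converges weakly, in probability, to $N(0,2-e^{-\kappa})$. On the event of Lemma 1 for the run omitting row $i$, $e_{i,t}$ has bounded fourth moment. Hence $w_t\to0$.

*Fixed steps.* Order the coefficients by decreasing magnitude. Since $|\beta_j|\le C/j$, we may pass to a subsequence on which $\beta\to\beta^*$ in $\ell_2$. Fix $k$ with $\beta_k^*\ne0$, or $k=0$. By (A.4), the first $k$ steps of every run select variables from the finite set $J=\{j:|\beta_j^*|\ge|\beta_k^*|\}$, in nonincreasing order of $|\beta_j^*|$. Take $J$ empty if $k=0$.

For $S\subset J$ and distinct $j,j'\in J\setminus S$, consider $\mathrm{RSS}(S\cup\{j\})-\mathrm{RSS}(S\cup\{j'\})$. Up to $O_P(1)$, it is a sum of $n$ independent differences of squared population residuals, with variances bounded away from zero. By the central limit theorem, its absolute value exceeds $n^{1/4}$ with probability tending to one.

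Deleting a row changes it by $O_P(\log n)$, uniformly over rows. So all runs agree for $k$ steps. The law of large numbers, applied to the finitely many subsets of $J$, gives $w_t\to0$ for $t\le k$.

*Intermediate steps.* Let $K/\delta$ be an integer greater than one, and choose $k$ as above with $\sum_{j>k}\beta_j^{*2}\le\delta$. Use the grid consisting of $0,\dots,k$ and $\lfloor l\delta m\rfloor$, $1\le l\le K/\delta$. Let $\bar t$ be the last grid point not exceeding $t$.

For each run and $t\le T$, Lemma 1 gives $\mathrm{RSS}_{\bar t}-\mathrm{RSS}_t\le3\delta n$. It also gives

$$\|b_t-b_{t'}\|^2\le2|\mathrm{RSS}_t-\mathrm{RSS}_{t'}|/n\qquad(t,t'\le T).$$

For an independent standard normal $x$, Sudakov–Fernique comparison with Brownian motion, followed by Gaussian concentration, yields

$$E_x\max_{t\le T}\{x^T(b_t-b_{\bar t})\}^2\le C\delta\log(K/\delta).$$

*Late steps.* For $t,t'$ between $\lfloor(K+l)m\rfloor$ and $\lfloor(K+l+1)m\rfloor$, Lemma 1(b) gives

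$$\|b_t-b_{t'}\|^2\le Ce^{.6(K+l)}|\mathrm{RSS}_t-\mathrm{RSS}_{t'}|/n\le Ce^{-.3(K+l)}.$$

Use the same comparison and sum the $L^2$ norms over $l\ge0$. This gives

$$E_x\max_{T\le t\le n/4}\{x^T(b_t-b_T)\}^2\le Ce^{-.3K}.$$

Apply the two maximal bounds to each deleted run, with $x=x_i$. They control $n^{-1}\sum_i\max_t(e_{i,t}-e_{i,\bar t})^2$. Applied to the full run, they control $\max_t\|b_t-b_{\bar t}\|^2$, and in particular bound $\mathrm{MSE}_t$. Since $w_t\to0$ on the grid, the proof is completed by letting $n\to\infty$, then $\delta\to0$, then $K\to\infty$. ∎

### A.6 Proof of Theorem 2

Here $\beta=0$ and $L\asymp\log n$. Consider the two runs of Section A.3, stopped at $T=\lfloor Km\rfloor$ for an arbitrary fixed $K>0$. Divide $Y$ and all residuals by $\sqrt n$.

Let $s$ range over the $2T$ states at which a selection is made. Put $d(s,s')=\|r_s-r_{s'}\|$, and let $D_s$ be the distance from $s$ to the nearest state of the other run. Let $\mathcal E_\delta$ be the event that every $D_s\le\delta$. The main task is to prove that, for small fixed $\delta$,

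$$\limsup_n\Pr(\mathcal E_\delta)\le C\delta^2,\tag{A.10}$$

where $C$ does not depend on $\delta$.

**Step 1: An additional column.** Let $P_s$ project onto the vectors that vanish in the omitted row and are orthogonal to the columns selected at $s$. Let $\lambda_s$ be the winning value of $|X_j^Tr_s|/\|P_sX_j\|$. An additional independent column $x$, with standard normal law $\nu$, would enter a run at the first state where $|x^Tr_s|>\lambda_s\|P_sx\|$.

Define

$$Z_s(x)=x^Tr_s-\lambda_s\|P_sx\|,\qquad Z_s^\circ(x)=x^Tr_s-\lambda_s(\operatorname{rank}P_s)^{1/2},$$

and $A=\{x:\max_sZ_s(x)>0\}$. With probability tending to one,

$$\lambda_s^2\operatorname{rank}P_s\ge(2L-5\log L)\|r_s\|^2,\qquad \lambda_s\le L/\sqrt n,\qquad \nu(A)\ge T/(4p).\tag{A.11}$$

The first bound follows from Lemma 1(a). For the second, remove column $j$ from the candidates. At each reduced state its criterion value is $\|r_s\|$ times the absolute value of a coordinate of a uniform unit vector. A union bound over columns and steps applies.

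The third bound uses statistically equivalent blocks (Tukey 1947). Given $Y$ and the first $t$ winners of a run, the other columns are independent, with law $\nu$ restricted to the set $G_t$ of vectors that would have lost at every step. Thus the ratios $\nu(G_{t+1})/\nu(G_t)$ are independent maxima of $p-t$ uniform variables. Hence $1-\nu(G_T)\sim T/p$ in probability. The symmetry $x\mapsto-x$ gives the bound.

Condition on the data, and call a set *negligible* if its measure is $o(\nu(A))$. Since $e^{-cL^2}$ is smaller than every power of $n$, we may assume that

$$\big|\|P_sx\|-(\operatorname{rank}P_s)^{1/2}\big|\le L,\qquad |x^Tw|\le L\|w\|,\tag{A.12}$$

for all $s$ and for any polynomially long list of vectors $w$ determined by the data. In particular, $|Z_s-Z_s^\circ|\le\zeta=L^2/\sqrt n$.

Regress $Y$ on all columns selected by either run, using only the common rows, and let $v$ be the normalized residual. Then $P_sv=v$, and $v^Tr_s=v^TY=\alpha$ for every $s$. By Lemma 1(c), $\alpha\ge c$.

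The following *translation rule* will be used repeatedly. If $|x^Tw|+\|w\|^2=o(1)$ uniformly on a set, translating the set by $w$ changes its measure by a factor $1+o(1)$.

Translation by $2\zeta v/\alpha$ shows that $A$ and $\{\max_sZ_s^\circ>0\}$ differ by a negligible set. The same holds when the maxima are taken over a single run.

**Step 2: The location of an entering column.** Call the maximizer $s$ of $Z_s^\circ(x)$ the *leading state*, and put $u_s=r_s/\|r_s\|$. Outside a negligible subset of $A$,

$$|x^Tw-\sqrt{2L}\,u_s^Tw|\le C\sqrt{\log L}\quad\text{for }w=Y,\ w=v,\text{ and every }w=r_{s'}.\tag{A.13}$$

To see this, use orthogonality of the increments to choose $O(L^4)$ states that approximate all states within distance $L^{-2}$. By (A.11) and (A.12), the approximating direction $u$ satisfies $x^Tu\ge(2L-6\log L)^{1/2}$. The measures of these $O(L^4)$ half-spaces sum to $O(L^8m/p)$. The parts where $x^Tu>\sqrt{2L}+1$ are negligible.

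The component of $x$ orthogonal to $u$ is independent of $x^Tu$. Its largest absolute inner product with the listed vectors has bounded mean, by Doob's inequality. It therefore exceeds $C\sqrt{\log L}$ with probability $o(L^{-8})$ when $C$ is large. This proves (A.13).

**Step 3: Margins between states.** Outside a negligible subset of $A$, the leading state satisfies

$$Z_s^\circ-Z_{s'}^\circ\ge\max\{d(s,s')^2/\log L,\ d(s,s')/L^5\}\quad\text{for all }s'.\tag{A.14}$$

For the first term, put $w_s=2r_s-Y-\|r_s\|^2v/\alpha$. Every residual satisfies $Y^Tr=\|r\|^2$, so

$$w_s^Tr_{s'}=-d(s,s')^2.$$

Translation by $w_s/\log L$ maps the set where $s$ leads and $Z_s^\circ>0$ into itself, and creates the required margin. By (A.13), $x^Tw_s=O(\sqrt{\log L})$ there, apart from a negligible set. The translation rule, summed over $s$, shows that the margin fails only on a negligible set.

For the second term, first consider states of the same run. Let $A_s$ be the set where $Z_s^\circ$ is positive and largest within its own run. Orthogonality of the increments provides a vector $w$ with $w^T(r_s-r_{s'})=d(s,s')$ for every $s'$ in that run. If $0=d_0<d_1<\cdots$ are the successive distances on one side of $s$, that side contributes

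$$\sum_k\frac{(d_k-d_{k-1})^2}{d_k^2-d_{k-1}^2}\le1+\log\frac{\max_kd_k}{d_1}=O(L)$$

to $\|w\|^2$. Subtract a multiple of $v$ to make $w^Tr_s=0$, which keeps $\|w\|=O(\sqrt L)$. Translation by $w/L^2$ then shows that, apart from a set of negligible total measure,

$$Z_s^\circ-Z_{s'}^\circ\ge d(s,s')/L^2\quad\text{on }A_s,\text{ for }s'\text{ in the same run}.\tag{A.15}$$

Now consider the other run. With $g$ independent standard normal and $\varrho=L^{-4}$, set

$$\tilde x=u_su_s^Tx+(I-u_su_s^T)\{(1-\varrho^2)^{1/2}x+\varrho g\}.$$

The pair $(x,\tilde x)$ is exchangeable. If $x\in A_s$ satisfies (A.12) and (A.15), then $\tilde x\in A_s$ with conditional probability at least $1/2$.

Given $\tilde x$, the variables $\{Z_s^\circ(x)-Z_{s'}^\circ(x)\}/d(s,s')$ are jointly normal. Their variances are at least $c\varrho^2$, because $v^T(r_s-r_{s'})=0$ while $v^Tu_s\ge c$. By (T4), their minimum over the other run lies in $[0,L^{-5}]$ with conditional probability $O(L^{-1/2})$.

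So among the $x$ satisfying (A.12) and (A.15), those for which $s$ leads without the second margin have measure $O(L^{-1/2})\nu(A_s)$. Summing over $s$ proves (A.14).

**Step 4: The margin created by one row.** Outside a negligible subset of $A$,

$$\text{the maxima of }Z_s\text{ over the two runs differ by at least }n^{-.55}.\tag{A.16}$$

By symmetry, suppose that run 1 has the larger maximum. Row 2 belongs only to that run. Write $r_s(2)$ for the corresponding coordinate.

For states of run 1, the measures $\nu(A_s)$ depend only on that run's Gram matrix. Rotation invariance and Markov's inequality therefore give the following, with probability tending to one:

* The sets $A_s$ with $|r_s(2)|<2/(L\sqrt n)$ have negligible union.
* All states of run 1 satisfy $|r_s(2)|\le L/\sqrt n$ and $|r_s(2)-r_{s'}(2)|\le Ld(s,s')/\sqrt n$.

On $A_s$, (A.15) shows that every state of run 1 whose $Z$ is within $2\zeta$ of the maximum lies within $O(\zeta L^2)$ of $s$. Outside a negligible set, the second coordinates at all these states thus have a common sign and magnitude at least $1/(L\sqrt n)$.

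Move the second coordinate of $x$ by $L^{-2}$ in the direction of that sign. The values of $Z$ in run 2 do not change. In run 1, the terms $\lambda_s\|P_sx\|$ change by $O(L/n)$, and each $Z_s$ changes by less than $\zeta$. The maximum rises by at least

$$L^{-3}n^{-1/2}-O(L/n)\ge n^{-.55}.$$

The map is injective, since the sign can be read from the new maximizing state. The translation rule proves (A.16).

**Step 5: Columns that enter only one run.** Define the nondecreasing function

$$q(D)=\begin{cases}n^{-.55},&D\le n^{-.3},\\ \max\{DL^{-5},\ \min(1,D^2L^{1/3})\},&D>n^{-.3}.\end{cases}$$

Call a column a *stray* if it enters only one run and satisfies $|x^Tr_{s'}|\ge c_0\sqrt L$ at every state of the other run. Here $c_0$ is a small constant depending on $K$. Give a stray that enters at state $s$ the weight $1/q(D_s/2)$ if $D_s\le2\delta$, and weight zero otherwise.

Work on $\mathcal E_\delta$. For small $\delta$, all inner products $r_s^Tr_{s'}$ are at least $c$. Take a nonexceptional $x\in A$ with leading state $s$, and put $q=q(D_s)\le1$ and $\bar D=\max(D_s,n^{-.3})$. By (A.14) and (A.16), the maximum of $Z$ exceeds by at least $q/\sqrt L$

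* every value of $Z$ in one of the two runs, and
* every value of $Z$ at a state farther than $\bar D/2$ from $s$.

Move $x$ parallel to $v$, and write $\xi=v^Tx$. For $|\xi|\le2L$, every $Z_{s'}$ has derivative $\alpha+O(L^2/n)$ in $\xi$. By (A.11) and (A.13), the maximum is initially $O(\sqrt{\log L})$ and reaches zero at some $\xi_0\ge c\sqrt L$. Differences between the $Z_{s'}$ change by only $O(L^3/n)$ along the way.

For $\xi_0<\xi<\xi_0+q/(4\sqrt L)$, (A.13) shows that the column's inner product with every residual is at least $c_0\sqrt L$. The column therefore enters exactly one run, at a state $s_1$ within $\bar D/2$ of $s$. The other run is unchanged, so $D_{s_1}\le2\bar D$. The column is a stray of weight at least $1/q$.

This interval carries at least the fraction

$$1-\exp\{-\xi_0q/(4\sqrt L)\}\ge cq$$

of the normal mass above $\xi_0$. All nonexceptional points of $A$ on the line lie above $\xi_0$. Integrating over lines and using (A.11), the conditional expected weight of the additional column is at least $cm/p$.

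In the problem with $p+1$ columns, exchangeability now gives

$$E(\text{total weight of strays})\ge cm\{\Pr(\mathcal E_\delta)-o(1)\}.\tag{A.17}$$

**Step 6: Counting strays.** In that enlarged problem, suppose that a set $J$ of $k$ strays has entered a run before state $s$. These columns are orthogonal to $r_s$. For the nearest state $s'$ of the other run, Lemma 1(c) gives

$$c_0^2kL\le\|X_J^T(r_{s'}-r_s)\|^2\le CnD_s^2.$$

Thus $D_s\ge c(k/m)^{1/2}$, and the total weight is at most

$$2\sum_{0\le k\le C\delta^2m}\frac1{q\{c(k/m)^{1/2}\}}.$$

The sum has three parts.

* Terms with $k\le Cmn^{-.6}$ contribute $O(mn^{-.05}+n^{.55})$.
* Further terms with $k\le mL^{-12}$ contribute at most $CL^5\sum_k(m/k)^{1/2}=O(m/L)$.
* The rest contribute at most $\sum_k\{1+Cm/(kL^{1/3})\}\le C\delta^2m+O(mL^{-1/3}\log L)$.

The total is at most $C\delta^2m+o(m)$. The singular value bound fails with exponentially small probability, and the total weight never exceeds $2Tn^{.55}$. So the same bound holds in expectation. Comparison with (A.17) proves (A.10).

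**Step 7: Conclusion.** Restore the original scale of $Y$. Let $t=\lfloor\kappa m\rfloor$ and take $K<\kappa$.

Outside $\mathcal E_\delta$, the two residual vectors differ by more than $\delta\sqrt n$ at some common step number below $Km$. Rows 1 and 2 contribute $o_P(\sqrt n)$ to this difference. By Lemma 1(c,e), the symmetric difference of the two subsets at that step has $\mu$-measure at least $c\delta^2$.

Apply (A.6), with horizon $t$ and $\gamma=c\delta^2$. Apart from an event of limiting probability at most $C\delta^2$,

$$|S_t^{(1)}\cap S_t^{(2)}|\le Km+o_P(m).$$

Let $\delta\to0$ and then $K\to0$. This proves the first assertion.

Let $\pi_j$ be the fraction of deleted runs whose first $t$ steps include variable $j$. Exchangeability and the first assertion give $E\sum_j\pi_j^2=o(m)$. Hence

$$E|S_t\cap S_t^{(1)}|=E\sum_{j\in S_t}\pi_j\le\Big(t\,E\sum_j\pi_j^2\Big)^{1/2}=o(m).$$

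By Lemma 1(c,e), the shared coordinates carry vanishing mass in both coefficient vectors, and each vector has squared norm tending to $1-e^{-\kappa}$. The last assertion follows. ∎
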